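\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\textbf{Proof:}}}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Incomplete Lineage Sorting: Resolving Isolated Short Branches From Few Loci Under Lineage-Specific Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the multispecies coalescent with Jukes--Cantor substitution, resolving a branch of length $f$ takes order $1/f$ loci, however long they are. We show that lineage-specific substitution can remove this barrier. Suppose that two alleles are sampled per population, that no three consecutive branches are shorter than $g\geq f$, and that each branch has its own unknown rate matrix, shared by all loci. Suppose also that the rates and the height of the tree are bounded, and that the matrices around branches shorter than $g$ are uniformly linearly independent. Then the rooted tree on $n$ populations can be recovered from $O(g^{-1}\max\{1,1/(\ell f^2)\}\log n)$ loci of any length $\ell\geq Cg^{-2}\log(n/f)$. For fixed $g$ and long loci, this number does not depend on $f$. We give a lower bound, valid for all methods, which matches up to logarithmic factors.
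\end{abstract}

\section{Introduction}

The genealogy of a gene need not agree with the phylogeny of the species that carry it. When an ancestral population is short-lived, gene lineages usually pass through it without coalescing, and may later merge in the wrong order. This is \emph{incomplete lineage sorting}~\cite{Mad97}, and its standard model is the multispecies coalescent~\cite{RY03}. A basic question is how many loci $k$, of $\ell$ sites each, are needed to recover a species tree whose shortest internal branch has length $f$ in coalescent units.

The GLASS method of Mossel and Roch~\cite{MR10} (see also~\cite{LYP10}) uses order $1/f$ loci when coalescence times are known accurately. ASTRAL, which uses only gene tree topologies, needs order $1/f^2$~\cite{SRM17}. For Jukes--Cantor sequences, Dasarathy, Nowak and Roch~\cite{DNR15} showed that order $1/f^2$ loci of any length suffice. Mossel and Roch~\cite{MR17} then found the trade-off $k\asymp 1/(f^2\sqrt{\ell})$ between these extremes, for distance methods under a molecular clock. Dasarathy, Mossel, Nowak and Roch~\cite{DMNR17} attained
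\begin{equation}\label{eq:old}
k\approx\max\left\{\frac1f,\ \frac{1}{f^2\sqrt{\ell}}\right\}
\end{equation}
without a clock, up to logarithmic factors, for $\ell$ at least a power of $1/f$. The first term in (\ref{eq:old}) has a persuasive explanation~\cite[Section 4]{DNR15}. With far fewer than $1/f$ loci, no gene coalesces in the short branch, so it appears to leave no trace.

Here we show that it does leave a trace, once the substitution process varies between branches by more than a scalar factor. Models with one rate matrix per branch have long been used in phylogenetics~\cite{YR95,GG98}, and mutation spectra differ even between closely related populations~\cite{HP17}. In such a model the species tree is drawn inside a group of matrices. Each branch is a piece of a ``line,'' and each coalescence is a point on one of these lines. Long branches receive enough points for their lines to be estimated and extended. In three or more dimensions, two lines do not meet by accident. Hence the long branches tell us which of them are adjacent, and this determines the short branches between them.

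We call the resulting technique Line Extension to Nodes of the Species tree, or LENS. It needs two alleles per population. It also needs a scale $g\geq f$ such that no three consecutive branches are shorter than $g$. Our main result (Theorem~\ref{thm:main}) is that LENS recovers the rooted tree on $n$ populations from
\begin{equation}\label{eq:new}
k=O\left(\frac{\log n}{g}\,\max\left\{1,\frac{1}{\ell f^2}\right\}\right)
\end{equation}
loci, provided that $\ell\geq Cg^{-2}\log(n/f)$. The constants depend on bounds for the rates, for the height of the tree, and for the linear independence of the rate matrices around short branches. This independence is generic in the general time-reversible (GTR) and general Markov models. We assume no clock, no reversibility and no outgroup.

For example, fix $n$ and $g$ and let $\ell=f^{-2}$. Then (\ref{eq:old}) asks for order $1/f$ loci, and (\ref{eq:new}) for a bounded number. The total number of sites drops from $f^{-3}$ to $f^{-2}$, the order already needed to resolve a single gene tree~\cite{SS02}. With probability tending to one as $f\to0$, none of the sampled genes coalesces in a given branch of length $f$. There is no conflict with the earlier lower bounds, because Jukes--Cantor rate matrices are all proportional.

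We also determine the limits of this phenomenon. The bound (\ref{eq:new}) is optimal over our class of trees, among all methods, up to factors $\log n$ and $\log(2/g)$ (Theorem~\ref{thm:lower}). The $1/f$ barrier returns with one allele per population, and also in the Kimura two-parameter model (Proposition~\ref{prop:needed}).

We note that variation in the substitution process has been studied under the coalescent with a view to identifiability and consistency~\cite{LK17,ALR18}. To our knowledge it has not been used to reduce the number of loci. Several of our tools are borrowed. The first step of LENS is GLASS, applied to log-det distances~\cite{Ste94,Lak94}. We place the leaves in a common frame by a matrix version of the Farris transform of~\cite{DMNR17}, and we recover transition matrices by the spectral method of~\cite{Cha96,MR06}. Probing ancestral populations with the two alleles of one individual is familiar from~\cite{LD11}.

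\paragraph{Organization.} Section~\ref{sec:setup} gives the model and Section~\ref{sec:lens} the method. Section~\ref{sec:sufficient} contains the two deterministic facts on which it rests. We treat exact gene trees in Section~\ref{sec:exact} and sequences in Section~\ref{sec:noisy}. Lower bounds are in Section~\ref{sec:lower}. In Section~\ref{sec:general} we let the rate matrices drift within branches.

\section{Basic Setup}\label{sec:setup}

\paragraph{Species tree.} The species tree $S$ is rooted and binary, with a set $L$ of $n\geq3$ populations at its leaves. Its branches include the pendant ones and an infinite branch above the root. The others are \emph{internal}. We view $S$ as a continuum of points. To each branch $e$ we attach:
\begin{itemize}
\item $\tau_e>0$, its length in coalescent units;
\item $A_e\subseteq L$, its \emph{clade}, the set of populations below it;
\item $Q_e$, a $q\times q$ rate matrix per coalescent unit, with positive off-diagonal entries and zero row sums.
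\end{itemize}
Population sizes are absorbed in $\tau_e$ and $Q_e$. Two branches are \emph{adjacent} if they share a vertex. Paths are paths in the undirected tree. We write $a\wedge b$ for the most recent common ancestor of $a,b\in L$.

\paragraph{Gene trees.} At each of $k$ independent loci we sample two alleles $a_1,a_2$ from every population $a$. Going up $S$, each pair of lineages in the same branch merges at rate $1$. At a given locus, $p_{xy}$ is the point of $S$ where alleles $x$ and $y$ coalesce. By convention $p_{xx}$ is the leaf of $x$.

\paragraph{Sequences.} Each locus has $\ell$ sites, which are independent given its gene tree. The state at the root of the gene tree is drawn from the stationary law of the root branch. It then evolves down the gene tree, with rate matrix $Q_e$ while the lineage is in $e$. The matrices are the same for all loci and sites.

\paragraph{Inference problem.} We seek the rooted topology of $S$. The lengths and rate matrices are unknown. Let $0<f\leq g\leq1$, and call a branch \emph{short} if $\tau_e<g$. Let $\|\cdot\|$ be the maximum absolute row sum of a matrix. For $B\geq1$, the class $\ccal_B(f,g)$ consists of the species trees with the following properties.
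\begin{itemize}
\item[(A1)] All off-diagonal rates lie in $[1/B,B]$, and every leaf is within $B$ coalescent units of the root.
\item[(A2)] Internal branches have length at least $f$, and there is no path of three short branches.
\item[(A3)] If $e_0,\ldots,e_{j+1}$ is a path with $j\in\{1,2\}$ and $e_1,\ldots,e_j$ are short, then $\|\sum_i s_iQ_{e_i}\|\geq \max_i|s_i|/B$ for all real $s_0,\ldots,s_{j+1}$.
\end{itemize}
The class grows when $f$ and $g$ decrease. Condition (A3) asks that certain sets of three or four matrices be linearly independent. For almost every choice of GTR or general rate matrices on four states, it holds with a $B$ that does not depend on the branch lengths. The same is true in the Kimura three-parameter model if no two short branches are adjacent.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$ and $B$. We write $\Log$ for the principal matrix logarithm.

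\section{Species Tree Estimation}\label{sec:lens}

\paragraph{The tree as a union of lines.} For a point $p$ above $p'$, let $M(p,p')$ be the transition matrix from $p$ down to $p'$. Fix a reference population $o\in L$ and put
\[
Z(p)=M(p^*,p)^{-1}M(p^*,o),
\]
where $p^*$ is any point above both $p$ and $o$. The choice of $p^*$ does not matter. We have $Z(o)=I$ and $M(p,p')=Z(p)Z(p')^{-1}$. Moving up a distance $s$ along $e$ multiplies $Z$ on the left by $\ee^{sQ_e}$. So the image of $e$ is contained in its \emph{line}
\[
\Lambda_e=\{\ee^{sQ_e}Z(p)\ :\ s\in\mathbb{R}\},\qquad p\in e.
\]
Under (A1), $Z(p)$ and $Z(p)^{-1}$ are bounded for $p$ at bounded distance from the root.

\paragraph{Inference method.} The lines of adjacent branches meet at the image of their common vertex. LENS relies on the converse. Its outline is in Figure~\ref{fig:lens}. Sections~\ref{sec:exact} and~\ref{sec:noisy} implement it for the two kinds of data.

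\begin{figure}[h]
\framebox{\begin{minipage}{12.2cm}\small
\textbf{Algorithm} LENS\\
\textit{Input:} Gene trees or sequences at $k$ loci;\\
\textit{Output:} A rooted topology;
\begin{itemize}
\item {[Visible branches]} Find a set $W$ of branches that includes every branch that is not short, and find their clades;
\item {[Lines]} Estimate $\Lambda_e$ for $e\in W$ from the coalescences in $e$;
\item {[Intersections]} Decide which $e,e'\in W$ are adjacent by testing whether their lines meet;
\item {[Output]} Return the tree whose clades are the singletons, the $A_e$ with $e\in W$, and the symmetric differences $A_e\triangle A_{e'}$ for adjacent $e,e'\in W$.
\end{itemize}
\end{minipage}}
\caption{Algorithm LENS.}\label{fig:lens}
\end{figure}

\section{Sufficient Conditions}\label{sec:sufficient}

We first check that the last step of LENS misses no clade.

\begin{proposition}[Sufficient Condition]\label{prop:comb}
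Suppose that $S$ has no path of three short branches. If the clades and adjacencies of $W$ are found correctly, then LENS returns the rooted topology of $S$.
\end{proposition}
\begin{proof}
When three branches meet at a vertex, the clade of each is the symmetric difference of the other two clades. So every set returned is a clade. Conversely, let $e\notin W$ be internal. Then $e$ is short. If there were another short branch at each of its ends, we would have a path of three. Hence at one end both other branches are in $W$, and they produce $A_e$.
\end{proof}

Next, lines separated by short branches miss each other by order $f$ at least. We allow a row permutation because sequences do not label the hidden states.

\begin{proposition}[Skew Lines]\label{prop:skew}
For every $U\geq1$ there is $g_0=g_0(q,B,U)>0$ with the following property. Let $S\in\ccal_B(f,g)$ with $g\leq g_0$. Let $e,e'$ be non-adjacent branches such that the path between them, from $v\in e$ to $v'\in e'$, consists of short branches. Then for all $|s|,|s'|\leq Ug$ and all permutation matrices $P$,
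\[
\|P\ee^{sQ_e}Z(v)-\ee^{s'Q_{e'}}Z(v')\|\geq cf .
\]
\end{proposition}
\begin{proof}
Put $X=\ee^{sQ_e}Z(v)$ and $X'=\ee^{s'Q_{e'}}Z(v')$. By (A2), $e$ and $e'$ are the outer branches of a path as in (A3). The matrix $X'X^{-1}$ is a product of factors $\ee^{s_iQ_{e_i}}$ along this path, with $|s_i|=\tau_{e_i}$ on the inner branches. Thus $\sigma=\max_i|s_i|$ lies in $[f,Ug]$, and
\begin{equation}\label{eq:expand}
X'X^{-1}=I+\sum_i s_iQ_{e_i}+O(\sigma^2).
\end{equation}
For small $g_0$, (A3) gives $f/(2B)\leq\|X'X^{-1}-I\|\leq1$. If $P\neq I$ then $\|P-I\|=2$. So $\|X'X^{-1}-P\|\geq f/(2B)$ for every $P$. Finally, $\|X^{-1}\|\leq C$.
\end{proof}

\section{Exact Gene Trees}\label{sec:exact}

In this section the input consists of the rooted gene trees together with the transition matrix of each of their edges. This is the analogue of the exact coalescence times in~\cite{MR10}. It determines every $Z(p_{xy})$, by taking $p^*$ at the root of the gene tree. We do not assume (A1) or (A3) here.

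\paragraph{General position.} We assume instead that each $Q_e$ has real eigenvalues, as reversible rate matrices do. By a \emph{line} we now mean any set $\{\ee^{sQ}Z:s\in\mathbb{R}\}$, where $Z$ is invertible and $Q\neq0$ has real eigenvalues. Since $\Log\ee^{sQ}=sQ$ for such $Q$, two distinct matrices lie on at most one line. We say that $S$ is in \emph{general position} if the lines $\Lambda_e$ are distinct and those of non-adjacent branches are disjoint.

\begin{proposition}[Genericity]\label{prop:generic}
Fix the topology and the branch lengths. Draw the $Q_e$ independently, each from a density on a smooth manifold of dimension at least three consisting of rate matrices with real eigenvalues. Then $S$ is almost surely in general position.
\end{proposition}
\begin{proof}
Equal lines have proportional rate matrices, an event of probability zero. Let $e,e'$ be joined by branches $e_1,\ldots,e_j$, with $j\geq1$. If their lines meet, then
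\[
\ee^{s'Q_{e'}}\ee^{\pm\tau_{e_j}Q_{e_j}}\cdots\ee^{\pm\tau_{e_1}Q_{e_1}}\ee^{sQ_e}=I
\]
for some $s,s'$. Condition on all matrices except $Q_{e_1}$, and solve for it using $\Log$. This confines $Q_{e_1}$ to a smooth image of an open subset of $\mathbb{R}^2$, which is a null set.
\end{proof}

\paragraph{Rates.} The following bound involves neither the shortest branch nor the height of the tree.

\begin{theorem}[Rate: Exact Case]\label{thm:exact}
Suppose that the $Q_e$ have real eigenvalues, that $S$ is in general position, and that $S$ has no path of three branches shorter than $g\leq1$. Let $0<\eps<1$ and $K=\lceil6\ln(4n^3/\eps)\rceil$. From $k\geq4K/g$ exact gene trees, LENS recovers the rooted topology with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
Keep a line if, for some pair of alleles $x\neq y$, it contains $Z(p_{xy})$ at $K$ or more loci. Assign to a kept line the populations of all pairs $x\neq y$ for which it contains $Z(p_{xy})$ at some locus. Declare two kept lines adjacent if they meet.

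The law of $p_{xy}$ has no atoms, $Z$ is injective on each branch, and distinct lines share at most one point. So, almost surely, $Z(p_{xy})\in\Lambda_e$ only if $p_{xy}\in e$. Moreover, a line other than the $\Lambda_e$ contains only finitely many points of $Z(S)$. If such a line is determined by the points of two loci, the point of a third locus almost surely misses it. Hence every kept line is some $\Lambda_e$, and the set assigned to it is contained in $A_e$.

Let $\alpha_e=1-\ee^{-\tau_e}$. Any pair coalesces in $e$ with probability at most $\alpha_e$. Each $a\in A_e$ has an allele in a pair for which the probability is exactly $\alpha_e$. Indeed, take $a_1,a_2$ if $e$ is pendant, and otherwise take $a_1,b_1$ with $a\wedge b$ the lower end of $e$. Binomial tail bounds now give the following.
\begin{itemize}
\item If $k\alpha_e\leq K/6$, then $\Lambda_e$ is kept with probability at most $2n^22^{-K}$.
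\item If $k\alpha_e>K/6$, then $\Lambda_e$ is kept with an incomplete clade with probability at most $n\ee^{-K/6}$.
\item If $\tau_e\geq g$, then $k\alpha_e\geq kg/2\geq2K$, and $\Lambda_e$ fails to be kept with probability at most $\ee^{-K/4}$.
\end{itemize}
The sum over fewer than $2n$ branches is at most $4n^3\ee^{-K/6}\leq\eps$. Outside these events, general position and Proposition~\ref{prop:comb} finish the proof.
\end{proof}

\section{Tolerance to Estimation Error}\label{sec:noisy}

We now come to the main result. The input is the sequences, together with $B,f,g$ and $\eps$.

\begin{theorem}[Rate: Sequence Data]\label{thm:main}
For all $q$ and $B$ there is $C$ such that the following holds. Let $0<f\leq g\leq1$ and $0<\eps\leq1/2$, and suppose that
\[
\ell\geq\frac{C}{g^2}\ln\frac{n}{f\eps},\qquad
k\geq\frac{C}{g}\max\left\{1,\frac{1}{\ell f^2}\right\}\ln\frac{n}{\eps}.
\]
Then for every $S\in\ccal_B(f,g)$, with two alleles per population, LENS returns the rooted topology of $S$ with probability at least $1-\eps$.
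\end{theorem}

The lines must be located to within a small multiple of $f$, which may be far below the error $\ell^{-1/2}$ of one locus. We therefore average over loci. Two things get in the way: different loci give different points of a line, and plug-in estimates have a bias that averaging does not remove. We will find functions of the data whose true value is the same for all selected loci, and estimate them almost without bias.

\paragraph{Two lemmas.} The first lemma is a form of bias reduction by Taylor expansion and sample splitting; see e.g.~\cite{KL23}. Let $D(\theta,r)$ be the complex polydisc $\{\zeta:|\zeta-\theta|_\infty<r\}$.

\begin{lemma}[Bias Reduction]\label{lem:bias}
Suppose that we have $m$ i.i.d.\ vectors in $[0,1]^d$ with mean $\theta$. Let $\tilde\theta\in\mathbb{R}^d$ be fixed, let $r\leq1$, and let $\Psi$ be holomorphic on $D(\tilde\theta,r)$ with $|\Psi-\Psi(\tilde\theta)|\leq H$. Let $J\geq1$ be an integer, and assume $|\theta-\tilde\theta|_\infty\leq r/(8d)$ and $m\geq64d^2J/r^2$. Then $\Psi(\theta)$ has an estimator with bias at most $8^{-J}H$ and standard deviation at most $2dH/(r\sqrt m)$.
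\end{lemma}
\begin{proof}
Put $u=(\theta-\tilde\theta)/r$ and expand $\Psi(\theta)=\sum_\alpha\psi_\alpha u^\alpha$. By Cauchy's estimate, $|\psi_\alpha|\leq H$ for $\alpha\neq0$. There are at most $d^j$ monomials of degree $j$. So dropping those of degree above $J$ costs at most $H\sum_{j>J}8^{-j}\leq8^{-J}H$.

For a monomial of degree $1\leq j\leq J$, split the sample into $j$ blocks of size at least $m/(2j)$. Estimate each of the $j$ factors by the empirical value of that coordinate of $u$ in its own block. The product is unbiased. Each factor has variance at most $j/(mr^2)$ and second moment at most $(4d)^{-2}$. By telescoping, the product has variance at most $j^2(4d)^{-2(j-1)}/(mr^2)$. Adding standard deviations gives at most
\[
\frac{H}{r\sqrt m}\sum_{j\geq1}d^jj(4d)^{-(j-1)}\leq\frac{2dH}{r\sqrt m}.
\]
\end{proof}

The second lemma is a local, analytic form of Chang's argument~\cite{Cha96}.

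\begin{lemma}[Local Inversion]\label{lem:chang}
Assume (A1). Consider a gene tree in which $a_1,a_2$ coalesce at $p$, and $b_1$ joins them at a higher point $p'$ within distance $C$ of the root. Let $T$ be the joint law of the three states at one site. There is a constant $r_0>0$ such that, from any real array $\tilde T$ with $|\tilde T-T|_\infty<r_0$, one can construct a matrix-valued function $\Phi$ on $D(\tilde T,r_0)$ with the following properties. It is holomorphic, $O(1)$-Lipschitz and real on real arguments, and $\Phi(T)=PM(p,a)$ for some permutation matrix $P$.
\end{lemma}
\begin{proof}
Let $M=M(p,a)$, let $\pi$ be the law of the state at $p$, and let $V$ be the joint law of the states at $p$ and at $b_1$. State probabilities are at least $1/(1+qB^2)$ everywhere in $S$, because a smaller probability would be strictly increasing under any of the rate matrices. It follows that $M$ and $V$ have bounded inverses.

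For an array $\zeta$ and a vector $y$, let $\zeta[y]$ be the matrix $\sum_l\zeta(\cdot,\cdot,l)y_l$. Then $T[y]=M^\top\diag(Vy)M$ and $V\one=\pi$. Put $N(\zeta)=\zeta[\one]^{-1}\zeta[y]$, so that
\[
N(T)=M^{-1}\diag(\pi)^{-1}\diag(Vy)M .
\]
Some real $y$ with $|y|_\infty\leq C$ gives this matrix the eigenvalues $1,\ldots,q$. Eigenvalues are uniformly continuous on bounded sets of matrices. So, if $r_0$ is small, we can choose from $\tilde T$ alone a real $y$ with $|y|_\infty\leq C$ such that $N(\tilde T)$ has an eigenvalue within $1/8$ of each of $1,\ldots,q$. For any such $y$, the same holds for $N(\zeta)$, with $1/4$ in place of $1/8$, on a polydisc of constant radius about $\tilde T$. On this polydisc the projections
\[
E_j(\zeta)=\frac{1}{2\pi i}\oint_{|z-j|=1/2}(zI-N(\zeta))^{-1}\,dz,\qquad 1\leq j\leq q,
\]
are holomorphic, and they are bounded by Cramer's rule.

For some permutation $j\mapsto j'$, the matrix $ME_j(T)M^{-1}$ is the projection on coordinate $j'$. Since $M\one=\one$, the vector $\one^\top T[\one]E_j(T)$ equals $\pi_{j'}$ times row $j'$ of $M$. Define row $j$ of $\Phi(\zeta)$ to be $\one^\top\zeta[\one]E_j(\zeta)$ divided by the sum of its entries. That sum is at least $c$ at $T$. Bounded holomorphic functions are Lipschitz on smaller polydiscs, so the claims hold after decreasing $r_0$.
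\end{proof}

\paragraph{Heights.} Let $\pi(p)$ be the law of the state at $p$, and put
\[
Y(p)=Z(p)^\top\diag(\pi(p))Z(p),\qquad h(p)=-\ln\det Y(p).
\]
We call $h(p)$ the \emph{height} of $p$. Its upward derivative along a branch with matrix $Q$ is
\begin{equation}\label{eq:slope}
-2\tr Q+\sum_j\frac{(\pi Q)_j}{\pi_j}=\sum_{i\neq j}Q_{ij}\left(1+\frac{\pi_i}{\pi_j}\right)\in[1/B,C].
\end{equation}
Given a gene tree, let $F_{xy}$ be the joint law of the states of alleles $x$ and $y$, from populations $a$ and $b$. Then
\begin{align}
F_{xy}&=(Z(a)^{-1})^\top\,Y(p_{xy})\,Z(b)^{-1},\label{eq:F}\\
h(p_{xy})&=-\ln\det F_{xy}-\ln\det Z(a)-\ln\det Z(b).\label{eq:h}
\end{align}
If $a\neq o$ and $a_1,o_1$ coalesce before $a_2$ joins them, then $p_{a_2a_1}=p_{a_2o_1}$. In that case (\ref{eq:F}) gives
\begin{equation}\label{eq:farris}
Z(a)=F_{a_2a_1}^{-1}F_{a_2o_1},
\end{equation}
whatever the coalescence times.

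\paragraph{Proof of Theorem~\ref{thm:main}.}
Multiplying $f$ and $g$ by a small constant, we may assume that $g$ is below any constant we need. Discarding surplus loci, we may assume that $\ln k=O(\ln(n/(f\eps)))$. Put $\eta=g/(40B)$ and $\delta=c_2f$. The small constants $c_1$, $c_0$ and $c_2$ are chosen in that order below.

\medskip\noindent\emph{Step 1: pilot estimates.} The first $\lfloor\ell/2\rfloor$ sites of each locus give empirical joint laws for all triples of alleles. We mark these \emph{pilot} estimates, and quantities derived from them, with a tilde. By Hoeffding's inequality, with probability at least $1-\eps/3$ all their entries, at all loci, are within $c_0g$ of the true values given the gene trees. We work on this event.

Choose a constant $d_0>0$ such that $\det F_{xy}\geq2d_0$ whenever $p_{xy}$ is below the root or at most $3$ units above it. Call a pair \emph{usable} at a locus if $\det\tilde F_{xy}\geq d_0$. If $c_0$ is small, all the pairs just mentioned are usable. Also, every usable pair has $\det F_{xy}\geq d_0/2$, coalesces within distance $C$ of the root, and satisfies
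\[
|\ln\det\tilde F_{xy}-\ln\det F_{xy}|\leq\eta/5 .
\]

In Steps 2--4 we name $O(n^2)$ \emph{favorable events}. Each is an event for one gene tree, defined in terms of $S$ alone, with probability at least $cg$. By Chernoff's bound, with probability at least $1-\eps/3$ each occurs at $cgk/2$ or more loci. We work on this event too.

\medskip\noindent\emph{Step 2: loci that locate the leaves.} For $a\neq o$, select the loci at which all pairs among $a_1,a_2,o_1$ are usable and
\[
\ln\det\tilde F_{a_1o_1}-\ln\det\tilde F_{a_2o_1}>\eta .
\]
By (\ref{eq:h}), $p_{a_1o_1}$ is then strictly below $p_{a_2o_1}$. So (\ref{eq:farris}) holds at every selected locus. The favorable event is that $a_1,o_1$ merge between $0$ and $1$ units above the root, and $a_2$ joins them between $2$ and $3$ units above it. It has probability at least $c$ by (A1), and it forces selection by (\ref{eq:slope}).

One selected locus gives $\ln\det Z(a)$ to within $2\eta/5$. Substituting in (\ref{eq:h}), we get for every usable pair at every locus a pilot height $\tilde h_{xy}$ with $|\tilde h_{xy}-h(p_{xy})|\leq\eta$.

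\medskip\noindent\emph{Step 3: visible branches.} For $a,b\in L$, possibly equal, let $\hat h(a,b)$ be the minimum of $\tilde h_{a_1b_1}$ over the loci where this pair is usable. The favorable event is $h(p_{a_1b_1})\leq h(a\wedge b)+\eta$. It gives $|\hat h(a,b)-h(a\wedge b)|\leq2\eta$. For nonempty $A\subseteq L$ put
\[
\lo(A)=\max_{a,b\in A}h(a\wedge b),\qquad \hi(A)=\min_{a\in A,\ b\notin A}h(a\wedge b),
\]
with $\hi(L)=\infty$. If $A=A_e$, these are the heights of the two ends of $e$. If $A$ is not a clade, some $b\notin A$ lies below the most recent common ancestor of $A$, and so $\hi(A)\leq\lo(A)$.

Define $\widehat\lo$ and $\widehat\hi$ in the same way from $\hat h$, and keep the sets with $\widehat\hi(A)-\widehat\lo(A)\geq30\eta$. (They are among the clusters that GLASS forms from $\hat h$.) A kept set has $\hi-\lo\geq26\eta$, so it is a clade. A branch that is not short has $\hi-\lo\geq g/B=40\eta$, so its clade is kept. This defines $W$.

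\medskip\noindent\emph{Step 4: loci that locate a line.} Fix $e\in W$ and let $v$ be its lower end. The upper end, if there is one, is treated symmetrically. By a fixed rule, choose $a\in A_e$ and $b\neq a$. Consider the loci at which all pairs among $a_1,a_2,b_1$ are usable and $\tilde h_{a_1b_1}>\tilde h_{a_1a_2}+2\eta$. Call such a locus \emph{near} if $\tilde h_{a_1a_2}-\widehat\lo(A_e)$ lies in $[4\eta,11\eta]$, and \emph{far} if it lies in $[14\eta,21\eta]$.

At a near or far locus $i$, the alleles $a_1,a_2$ coalesce first, at a point $p_i$ with $\eta\leq h(p_i)-h(v)\leq24\eta$. As $p_i$ is ancestral to $a$, it lies in $e$, within distance $g$ of $v$. The heights of a near point and a far point differ by at least $\eta$. So their distance lies in $[cg,g]$.

There are two favorable events for each end of each branch with $\hi-\lo\geq26\eta$. In the first $h(p_{a_1a_2})-h(v)\in[7\eta,8\eta]$, and in the second $h(p_{a_1a_2})-h(v)\in[17\eta,18\eta]$. In both, $b_1$ joins between $2$ and $3$ units above the root. By (A1) and (\ref{eq:slope}), each has probability at least $cg$. They force the locus to be near and far, respectively. We can therefore form at least $cgk$ disjoint pairs $(i,i')$ of a near and a far locus.

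\medskip\noindent\emph{Step 5: a common target.} For each near or far locus $i$, let $T_i$ be the law of the triple, and let $\Phi_i$ be given by Lemma~\ref{lem:chang} applied to $\tilde T_i$. Let $\tilde M$ be the value $\Phi_i(\tilde T_i)$ at the first such locus. Reorder the rows of every $\Phi_i$ to bring $\Phi_i(\tilde T_i)$ closest to $\tilde M$. The matrices $M(p_i,a)$ are within $O(g)$ of each other, while a nontrivial row permutation moves any of them by at least $c$. Since $g$ is small, we now have
\[
\Phi_i(T_i)=PM(p_i,a)
\]
with the same $P$ for all $i$.

For a pair $(i,i')$, define the following functions of $(\zeta,\zeta')$:
\begin{align*}
\Gamma&=\Log\big(\Phi_{i'}(\zeta')\Phi_i(\zeta)^{-1}\big),& R&=\Gamma/(-\tr\Gamma),\\
t&=\ln\big(\det\Phi_i(\zeta)/\det\tilde M\big),& X&=\ee^{tR}\,\Phi_i(\zeta).
\end{align*}
At $(T_i,T_{i'})$ we have $\Gamma=sPQ_eP^{-1}$ with $cg\leq|s|\leq g$. So $R$ takes the value
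\[
R_*=PQ_eP^{-1}/|\tr Q_e| .
\]
Since $\tr R=-1$, we have $\det X=\det\tilde M$. Thus $X$ takes the value $X_*$, the unique point of $P\Lambda_eZ(a)^{-1}$ with that determinant. \emph{Neither $R_*$ nor $X_*$ depends on the pair $(i,i')$.}

On the polydisc of radius $c_1g$ about $(\tilde T_i,\tilde T_{i'})$, the functions $\Phi_i,\Phi_{i'}$ stay within $O(c_1g)$ of their true values, provided $c_0<c_1$. Choose $c_1$ so small that $|\tr\Gamma|\geq cg$ there. Then $\Gamma=O(g)$, $R=O(1)$, $t=O(g)$ and $X=\tilde M+O(g)$. So $(gR,X)$ is holomorphic and varies by $O(g)$ on this polydisc. The same holds for the right side of (\ref{eq:farris}), as a function of the law of $(a_1,a_2,o_1)$, at the loci selected in Step 2.

\medskip\noindent\emph{Step 6: averaging.} Condition on the gene trees and the pilot sites. The remaining sites are independent. For a pair of loci, match their remaining sites one to one. The indicators of the two site patterns form i.i.d.\ vectors of dimension $2q^3$ with mean $(T_i,T_{i'})$. Take $c_0\leq c_1/(16q^3)$, and apply Lemma~\ref{lem:bias} to each entry, with $r=c_1g$, $H=O(g)$ and $J=\lceil C\ln(2/f)\rceil$. Its condition on $m$ follows from the assumption on $\ell$.

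Each entry of $gR_*$, $X_*$ and $Z(a)$ now has at least $cgk$ independent estimators, with bias at most $\delta/4$ and standard deviation $O(\ell^{-1/2})$. By the assumption on $k$, we can split them into $\lceil C\ln(n/\eps)\rceil$ groups of size at least $\max\{1,C/(\ell\delta^2)\}$. By Chebyshev's inequality, each group mean is within $\delta$ of the target with probability at least $3/4$. Take the median of the group means. By Hoeffding's inequality, with probability at least $1-\eps/3$ all $O(n)$ entries are estimated to within $\delta$.

\medskip\noindent\emph{Step 7: intersections.} We have $X_*Z(a)=P\ee^{s_0Q_e}Z(v)$ for some $s_0=O(g)$. Hence there are constants $U_1,U$ such that the arc
\[
\gamma(u)=\ee^{ugR_*}X_*Z(a),\qquad|u|\leq U_1,
\]
contains $PZ(v)$ and is contained in $\{P\ee^{sQ_e}Z(v):|s|\leq Ug\}$. Substituting the estimates of Step 6 gives an arc $\hat\gamma$ that is uniformly within $O(\delta)$ of $\gamma$.

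The clades of $W$ determine the tree obtained by contracting all other branches. Let $e,e'\in W$ share a vertex in this tree, as all adjacent pairs do. Let $\hat\gamma,\hat\gamma'$ be the arcs for their ends at this vertex, and consider
\[
\min_{P',u,u'}\|P'\hat\gamma(u)-\hat\gamma'(u')\|,
\]
where $P'$ ranges over permutation matrices. If $e,e'$ are adjacent in $S$, this minimum is $O(\delta)$. Otherwise they are joined by short branches, and by Proposition~\ref{prop:skew} it is at least $cf-O(\delta)$. For small $c_2$, comparing it with $cf/2$ decides adjacency correctly. Proposition~\ref{prop:comb} completes the proof. $\blacksquare$

\section{Lower Bounds}\label{sec:lower}

For two species trees, let $\rho=\int\sqrt{d\mathbb{P}\,d\mathbb{P}'}$ be the Hellinger affinity between the laws of the data at one locus. Affinity is multiplicative over independent samples, and it does not decrease when information is discarded. If the topologies differ and a method errs with probability at most $\eps\leq1/8$ on both trees, then $\rho^k\leq2\sqrt\eps$. Hence
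\begin{equation}\label{eq:lecam}
k\geq\frac{\ln(1/\eps)}{6\ln(1/\rho)} .
\end{equation}

\paragraph{Optimality.} The next result matches Theorem~\ref{thm:main} up to logarithmic factors. It also shows that, for $\ell\leq g^{-2}$, no method improves on $1/(f^2\sqrt\ell)$ by more than a logarithm.

\begin{theorem}[Lower Bound]\label{thm:lower}
For $q\geq3$ there are $B$ and $c>0$ such that the following holds. Let $f\leq c$, $f\leq g\leq1$, $\ell\geq1$ and $\eps\leq1/8$, and put $G=\max\{g,\ell^{-1/2}\}$. Any method that recovers every five-leaf tree in $\ccal_B(f,g)$ with probability at least $1-\eps$, from two alleles per population, needs
\[
k\geq\frac{c}{G}\max\left\{1,\frac{1}{\ell f^2\ln(2/G)}\right\}\ln\frac1\eps .
\]
With exact gene trees it still needs $k\geq(c/g)\ln(1/\eps)$.
\end{theorem}
\begin{proof}
\emph{The two trees.} Let $c_3$ be a small constant, assume $f\leq c_3$, and put $w=\max\{G,f/c_3\}$. Then $G\leq w\leq\min\{1,G/c_3\}$. Let
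\[
t_1=1,\qquad t_2=t_1+w,\qquad t_3=t_2+f,\qquad t_4=t_3+w .
\]
Take $S=((((1,2),3),4),5)$ and $S'=((((1,2),4),3),5)$, both with leaves at time $0$ and vertices at times $t_1,\ldots,t_4$. They share their pendant matrices $Q_1,\ldots,Q_5$ and their root matrix. The internal matrices of $S$ are $Q_-,Q_0,Q_+$, from bottom to top. Fix $Q_-,Q_0,Q_+,Q_3,Q_4$ linearly independent and of norm at most $1/10$, such that $Q_3+Q_4-Q_0$ has positive off-diagonal entries. Define the internal matrices of $S'$ by
\begin{align*}
wQ'_-&=\Log(\ee^{-fQ_4}\ee^{fQ_0}\ee^{wQ_-}),\\
fQ'_0&=\Log(\ee^{fQ_3}\ee^{-fQ_0}\ee^{fQ_4}),\\
wQ'_+&=\Log(\ee^{wQ_+}\ee^{fQ_0}\ee^{-fQ_3}).
\end{align*}
They have zero row sums, $Q'_\pm=Q_\pm+O(f/w)$, and $Q'_0=Q_3+Q_4-Q_0+O(f)$. Only the middle branch can be short. So both trees lie in $\ccal_B(f,g)$ for a fixed $B$ once $c_3$ is small. Multiplying out shows that, for a lineage ancestral to any given population, the transition matrix from time $t_4$ down to time $t_1$ is the same in $S$ and $S'$.

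\emph{First bound.} Couple the genealogies to agree up to time $t_1$. There are at most $45$ pairs of lineages. So we can arrange that, with probability at least $\ee^{-135w}$, neither genealogy has a merger in $[t_1,t_4]$ and they agree afterwards. All edge transition matrices then agree. Hence
\begin{equation}\label{eq:first}
\rho\geq\ee^{-135w}.
\end{equation}
This argument applies to exact gene trees as well, with $G=g$.

By (\ref{eq:first}), $\ln(1/\rho)\leq C(1-\rho)$. In view of (\ref{eq:lecam}), it remains to prove
\begin{equation}\label{eq:second}
1-\rho\leq C\ell wf^2\ln(2/w).
\end{equation}

\emph{A time change.} A genealogy $\gcal$ is a sequence of nine mergers with their times. If it is feasible in $S$, its density is $\lambda(\gcal)=\exp(-\int\nu(t)\,dt)$, where $\nu(t)$ counts the pairs of lineages that share a branch at time $t$. Define $\lambda'$ likewise for $S'$. In both trees, the joint density of any two merger times is bounded. The two trees allow the same mergers except during $(t_2,t_3)$.

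Let $\phi$ map $(t_2,t_4)$ affinely and increasingly onto $(t_3,t_4)$, and fix all other times. Let $\ecal$ be the set of genealogies feasible in $S$ with at most one merger in $(t_2,t_2+2f)$. Define $\tcal$ on $\ecal$ according to the first merger after $t_2$.
\begin{itemize}
\item If it joins a lineage from $\{1,2\}$ to one from $3$, apply $\phi$ to all times.
\item If it joins a lineage from $\{1,2\}$ to one from $4$, there is no merger in $(t_2,t_3)$. Apply $\phi^{-1}$ to all times.
\item Otherwise, change nothing.
\end{itemize}
The image has at most one merger in $(t_2,t_3)$, and $S'$ allows that merger. The order of the mergers is preserved, so $\tcal$ is injective. Times move by at most $f$. Undoing the time change shows in the same way that $\tcal\ecal$ contains every genealogy feasible in $S'$ with at most one merger in $(t_2,t_2+3f)$. Therefore $\ecal$ and $\tcal\ecal$ have probability $1-O(f^2)$ under $S$ and $S'$, respectively.

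Let $\bar\lambda$ be $\lambda'\circ\tcal$ times the Jacobian of $\tcal$. The integral of $\nu$ changes by $O(f)$. The Jacobian is $1+O(f/w)$, and it equals $1$ unless there is a merger in $(t_2,t_4)$, an event of probability $O(w)$. So $\bar\lambda\leq C\lambda$ and $\int_\ecal(\sqrt\lambda-\sqrt{\bar\lambda})^2=O(f^2/w)$. It follows that $\int_\ecal\sqrt{\lambda\bar\lambda}\geq1-O(f^2/w)$.

Let $\rho(\gcal)$ be the affinity between the sequence laws on $\gcal$ in $S$ and on $\tcal\gcal$ in $S'$. By Cauchy--Schwarz, $\rho\geq\int_\ecal\sqrt{\lambda\bar\lambda}\,\rho(\gcal)$. Thus
\begin{equation}\label{eq:split}
1-\rho\leq Cf^2/w+C\int_\ecal\lambda(\gcal)\,(1-\rho(\gcal)).
\end{equation}

\emph{The cost in sequences.} Consider an edge of $\gcal$ spanning the times $[s,s+x]$. Let $M$ be its transition matrix and $M'$ that of its image. Then:
\begin{itemize}
\item[(i)] $M=M'$ unless an end of the edge lies in $[t_1,t_4]$;
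\item[(ii)] $\|M-M'\|\leq Cfx/w$ if the edge avoids $[t_2,t_2+2f]$;
\item[(iii)] $\|M-M'\|\leq Cf$ always.
\end{itemize}
Item (i) holds by construction. Away from $[t_2,t_2+2f]$, the two generators differ by $O(f/w)$ after the time change, and outside $[t_1,t_4]$ they agree. Telescoping products of stochastic matrices gives (ii). It also gives (iii), since the remaining piece of the edge has length $O(f)$ in both genealogies.

Revealing the states at all nodes of the gene tree, we get
\[
1-\rho(\gcal)\leq\ell\sum_{\text{edges}}\ \sum_{i,j}\Big(\sqrt{M_{ij}}-\sqrt{M'_{ij}}\Big)^2 .
\]
The entries of $M$ are at least $c\min\{x,1\}$, and $(\sqrt\alpha-\sqrt\beta)^2\leq\min\{|\alpha-\beta|,(\alpha-\beta)^2/\alpha\}$. So the inner sum is at most $Cf^2/(\min\{x,1\}+f)$. In case (ii), with $x\leq1$, it is also at most $Cf^2x/w^2$.

By (i), we need only consider edges with an end in $[t_1,t_4]$. Those with $x\geq1$, which include the pendant ones, contribute $O(wf^2)$ in expectation. For the others, $(s,x)$ has bounded density. Given $x$, the time $s$ ranges over a set of measure $O(w)$. The edge meets $[t_2,t_2+2f]$ only for a set of $s$ of measure $x+2f$. The expected contribution is therefore at most a constant times
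\[
\int_w^1w\,\frac{f^2}{x}\,dx+\int_0^ww\,\frac{f^2x}{w^2}\,dx+\int_0^w(x+2f)\frac{f^2}{x+f}\,dx=O\big(wf^2\ln(2/w)\big).
\]
Insert this in (\ref{eq:split}). Since $\ell w^2\geq1$, we have $f^2/w\leq\ell wf^2$, and (\ref{eq:second}) follows.
\end{proof}

\paragraph{Two alleles, three dimensions.} It was shown in~\cite{MR10} that the benefit of extra alleles to GLASS saturates. In our setting the second allele changes the order of the number of loci. So does the third dimension of the substitution model.

\begin{proposition}[Return of the Barrier]\label{prop:needed}
In each of the following cases, for all small $f$, there are two three-leaf trees with different rooted topologies that cannot be told apart with error probability $1/8$ from fewer than $c/f$ exact gene trees.
\begin{itemize}
\item[(a)] One allele is sampled per population, $q\geq3$, and both trees lie in $\ccal_B(f,1)$ for a fixed $B$.
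\item[(b)] Two alleles are sampled per population, and both trees satisfy (A1) and (A2) with $g=1$ and a fixed $B$. In each tree the rate matrices are pairwise non-proportional Kimura two-parameter matrices.
\end{itemize}
\end{proposition}
\begin{proof}
Let $S=((1,2),3)$, with vertices at times $1$ and $1+f$, and let $S'=((1,3),2)$.

(a) Give $S$ five linearly independent rate matrices of norm at most $1/10$, with $Q_0$ on the internal branch. Give $S'$ the same vertex times and the same matrices, except that
\[
(1+f)Q'_2=\Log(\ee^{fQ_0}\ee^{Q_2}),\qquad Q'_3=\Log(\ee^{-fQ_0}\ee^{(1+f)Q_3}).
\]
These are $O(f)$ perturbations, so both trees are in the class. The transition matrices from the root to each leaf agree. With probability $\ee^{-f}$ nothing coalesces below the root. Hence $\rho\geq\ee^{-f}$, and (\ref{eq:lecam}) applies.

(b) Let $Q(y)$ have transversion rate $1$ and transition rate $2+y$. These matrices commute and are affine in $y$. In both trees, use $y=-1,2,1$ on the pendant branches of $1,2,3$, and $y=3$ on the root branch. The internal branch of $S$ has $y=0$. The vertices of $S'$ are at times $1+f/2$ and $1+3f$, and its internal branch has $y=13/5$. In both trees, the integral of $y$ over $[1,1+3f]$ equals $6f$, $6f$ and $7f$ along the lineages of $1$, $2$ and $3$. So the transition matrices across this interval agree. The coupling used for (\ref{eq:first}) gives $\rho\geq\ee^{-45f}$.
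\end{proof}

\section{Generalization}\label{sec:general}

The gain does not require rate matrices that are exactly constant along branches. Suppose that, on each branch other than the root branch, $Q_e$ is a $B$-Lipschitz function of position. Require (A1) at every point. In (A3), evaluate the two outer matrices at the ends that face each other, and the inner matrices at their lower ends.

\begin{proposition}[Drifting Rate Matrices]
There is $c=c(q,B)>0$ such that Theorem~\ref{thm:main} holds in this setting whenever $g^2\leq cf$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:chang}, equations (\ref{eq:slope})--(\ref{eq:farris}) and Steps 1--4 do not use constancy. At an end $v$ of $e$, replace $\Lambda_e$ by the tangent line $\{\ee^{sQ_e(v)}Z(v)\}$, and define $R_*,X_*$ from it. A point of $e$ at signed distance $s$ from $v$, with $|s|\leq g$, has image $\ee^{sQ_e(v)}Z(v)+O(g^2)$.

As a function of the two matrices $\Phi_i,\Phi_{i'}$, the pair $(gR,X)$ is holomorphic and varies by $O(g)$ on a polydisc of radius $cg$. So it is $O(1)$-Lipschitz on the polydisc of half that radius. Its true value therefore differs from $(gR_*,X_*)$ by $O(g^2)$. This adds at most $\delta/4$ to the bias in Step 6, which is harmless. In Proposition~\ref{prop:skew}, drift along the inner branches is absorbed by the error term of (\ref{eq:expand}). Step 7 is unchanged.
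\end{proof}

We are free to decrease $g$. So if the assumptions hold with a fixed $g$, and $f$ is small, we may use $g=\sqrt{cf}$. With $\ell=f^{-2}$ and fixed $n$, order $f^{-1/2}$ loci then suffice, which is still well below $1/f$.

Two features of the model are used throughout: the rate matrices jump at speciations, and they are shared by all loci and sites. We do not know how much of the gain survives unknown rate variation across loci. The constants in Theorem~\ref{thm:main} also grow quickly with $B$, and it would be useful to know whether likelihood methods realize the gain at practical sequence lengths.

\begin{thebibliography}{DMNR17}\small
\bibitem[ALR18]{ALR18} E.~S. Allman, C.~Long, and J.~A. Rhodes. Species tree inference from genomic sequences using the log-det distance. arXiv:1806.04974, 2018.
\bibitem[Cha96]{Cha96} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, 137:51--73, 1996.
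\bibitem[DMNR17]{DMNR17} G.~Dasarathy, E.~Mossel, R.~Nowak, and S.~Roch. Coalescent-based species tree estimation: a stochastic Farris transform. arXiv:1707.04300, 2017.
\bibitem[DNR15]{DNR15} G.~Dasarathy, R.~Nowak, and S.~Roch. Data requirement for phylogenetic inference from multiple loci: a new distance method. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 12, 2015. arXiv:1404.7055.
\bibitem[GG98]{GG98} N.~Galtier and M.~Gouy. Inferring pattern and process: maximum-likelihood implementation of a nonhomogeneous model of DNA sequence evolution for phylogenetic analysis. \emph{Mol. Biol. Evol.}, 15:871--879, 1998.
\bibitem[HP17]{HP17} K.~Harris and J.~K. Pritchard. Rapid evolution of the human mutation spectrum. \emph{eLife}, 6:e24284, 2017.
\bibitem[KL23]{KL23} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
\bibitem[Lak94]{Lak94} J.~A. Lake. Reconstructing evolutionary trees from DNA and protein sequences: paralinear distances. \emph{Proc. Natl. Acad. Sci. USA}, 91:1455--1459, 1994.
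\bibitem[LD11]{LD11} H.~Li and R.~Durbin. Inference of human population history from individual whole-genome sequences. \emph{Nature}, 475:493--496, 2011.
\bibitem[LK17]{LK17} C.~Long and L.~Kubatko. Identifiability and reconstructibility of species phylogenies under a modified coalescent. arXiv:1701.06871, 2017.
\bibitem[LYP10]{LYP10} L.~Liu, L.~Yu, and D.~K. Pearl. Maximum tree: a consistent estimator of the species tree. \emph{J. Math. Biol.}, 60:95--106, 2010.
\bibitem[Mad97]{Mad97} W.~P. Maddison. Gene trees in species trees. \emph{Syst. Biol.}, 46:523--536, 1997.
\bibitem[MR06]{MR06} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.}, 16:583--614, 2006.
\bibitem[MR10]{MR10} E.~Mossel and S.~Roch. Incomplete lineage sorting: consistent phylogeny estimation from multiple loci. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 7:166--171, 2010.
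\bibitem[MR17]{MR17} E.~Mossel and S.~Roch. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. \emph{Ann. Appl. Probab.}, 27, 2017. arXiv:1504.05289.
\bibitem[RY03]{RY03} B.~Rannala and Z.~Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. \emph{Genetics}, 164:1645--1656, 2003.
\bibitem[SRM17]{SRM17} S.~Shekhar, S.~Roch, and S.~Mirarab. Species tree estimation using ASTRAL: how many genes are enough? arXiv:1704.06831, 2017.
\bibitem[SS02]{SS02} M.~A. Steel and L.~A. Sz\'ekely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. \emph{SIAM J. Discrete Math.}, 15:562--575, 2002.
\bibitem[Ste94]{Ste94} M.~Steel. Recovering a tree from the leaf colourations it generates under a Markov model. \emph{Appl. Math. Lett.}, 7(2):19--23, 1994.
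\bibitem[YR95]{YR95} Z.~Yang and D.~Roberts. On the use of nucleic acid sequences to infer early branchings in the tree of life. \emph{Mol. Biol. Evol.}, 12:451--458, 1995.
\end{thebibliography}

\end{document}
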